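# Doubly Robust Estimation of Causal Excursion Effects When Missingness Depends on Unobserved Past Outcomes: A Sharp Threshold for Trials of Any Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Micro-randomized trials (MRTs) evaluate mobile health interventions through the causal excursion effect (CEE), and their outcomes are often incomplete. The doubly robust estimator of Yu and Qian (2024) requires a fully observed history to explain the missingness, and its theory fixes the number $T$ of decision points. We extend their theorem to missingness that depends on the last $m$ outcomes, whether or not these were recorded. The outcomes may have arbitrary serial dependence. Under a stability condition, the proposed estimator is doubly robust and asymptotically normal for any growth of $T$, with the same type of product-rate requirement on the nuisance estimators. We also determine when such a result is possible. If the response probabilities are only known to be at least $a$, root-$n$ estimation uniformly in $T$ is possible in our model when $a^m>1/4$ and impossible when $a^m<1/4$. Below this threshold we find the exact minimax exponent.

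## 1 Introduction

In a micro-randomized trial (MRT), each participant is randomized at a long sequence of decision points. The usual target is the causal excursion effect (CEE), which describes the short-term effect of treatment and its moderation by context (Boruvka et al., 2018; Qian et al., 2021; Cheng et al., 2023).

Yu and Qian (2024) gave a doubly robust CEE estimator for outcomes missing at random (MAR); see also Shi and Dempsey (2023). Their main theorem establishes asymptotic normality, for fixed $T$, when the errors of the missingness model and the outcome regression have product $o_p(n^{-1/2})$. The history that explains missingness must always be observed. Recent outcomes, however, are natural predictors of nonresponse, and they are the variables that go missing. If low mood makes the next self-report less likely, MAR can fail whenever that mood went unreported.

Dependence on unobserved past values was studied by Robins (1997) and Zhou et al. (2010). Later work gives weighting and semiparametric estimators for related models (Malinsky et al., 2022; Guo and Nabi, 2026) and imputation methods for sparse patterns (Phung et al., 2025). These results treat the number of variables as fixed. In an MRT this is a serious restriction. Correcting one decision point requires the previous outcome, which needs its own correction, so the usual weight is a product reaching back to the start of the trial. Its variance grows exponentially. Scharfstein et al. (2021) handle longer studies by assuming Markov outcomes, and Díaz (2026) treats self-censoring through shadow variables. To our knowledge, no result gives inference uniformly in $T$ under dependence on unobserved past outcomes while leaving the outcome dynamics unrestricted.

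We provide such a result. Theorems 1 and 2 establish doubly robust inference for missingness of any fixed memory $m$ and any sequence of trial lengths. The case $m=0$ is MAR and recovers the cross-fitted form of the theorem of Yu and Qian. Theorem 3 shows that the threshold $1/4$ arising in our analysis is sharp for all estimators, and gives the minimax exponent below it.

The construction uses augmented inverse probability weighting (Robins et al., 1994; Bang and Robins, 2005), regression of sequential pseudo-outcomes (Luedtke et al., 2017), and cross-fitting (Chernozhukov et al., 2018). The new step is to pass backward in time only the part of each correction that depends on unobserved values. Theorem 3 is related in spirit to two results for different problems: the phase transition for population recovery under data-independent erasures (Polyanskiy et al., 2017), and the trade-off between bias and history length in Hu and Wager (2023).

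Section 2 sets up the problem, Section 3 constructs the estimator, and Section 4 states the theory. Section 5 gives numerical illustrations and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Notation

We observe $n$ independent and identically distributed individuals at $T$ decision points. Both $T$ and the distribution may depend on $n$. The covariates $X_t$ and binary treatments $A_t$ are always observed, and $H_t=(X_1,A_1,\dots,A_{t-1},X_t)$. The availability indicator $I_t$ is part of $X_t$, and $A_t=0$ when $I_t=0$. The probabilities $p_t=\Pr(A_t=1\mid H_t)$ are known.

Let $Y_t$ be the proximal outcome over a window of fixed length $\Delta$. Let $L_t$ consist of $Y_t$ and any other measurements that are lost with it. We observe $L_t$ exactly when $R_t=1$, and set $R_0=1$. The full data $F$ consist of all $X_t$, $A_t$ and $L_t$.

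We write $\mathbb P_n$ for the average over individuals, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L_q$ norm, and $\|\cdot\|=\|\cdot\|_2$. A star marks a true value. Positive constants $c$ and $C$ never depend on $n$ or $T$.

### 2.2 Potential Outcomes and Causal Excursion Effect

Let $Y_t^{(a)}$ be the potential outcome when treatment follows the trial before $t$, equals $a$ at $t$, and follows a specified regime $\pi$, compatible with availability, for the rest of the window. For moderators $S_t\subset H_t$, put $\bar y_{at}=\mathbb E(Y_t^{(a)}\mid S_t,I_t=1)$. With $g$ the identity or the logarithm, the CEE model is

$$g(\bar y_{1t})-g(\bar y_{0t})=f_t^\top\beta^\star,\qquad t=1,\dots,T,\tag{2.1}$$

where $f_t=f_t(S_t)$ is a specified vector of fixed dimension.

**Assumption 1.** (i) The full data equal their potential values under the assigned treatments, and there is no interference. (ii) $c\le p_t\le1-c$ when $I_t=1$. (iii) Given $H_t$, the treatment $A_t$ is independent of the potential outcomes.

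Define

$$W_{t,\Delta}=\prod_{u=t+1}^{t+\Delta-1}\Big(\frac{\pi_u}{p_u}\Big)^{A_u}\Big(\frac{1-\pi_u}{1-p_u}\Big)^{1-A_u}.$$

Under Assumption 1, the standard identification formula (Yu and Qian, 2024, Section 3.1) is

$$\bar y_{at}=\mathbb E\{\mathbb E(W_{t,\Delta}Y_t\mid H_t,A_t=a)\mid S_t,I_t=1\}.\tag{2.2}$$

We write $Z_t=(H_t,A_t,W_{t,\Delta})$, which is always observed. If $\Delta=1$ or $\pi=p$, then $W_{t,\Delta}=1$.

## 3 A Doubly Robust Estimator beyond Missing at Random

### 3.1 Estimator with Fully Observed Outcomes

Let $\alpha$ collect working regressions $\mu_{at}=\mu_t(H_t,a)$ and probabilities $\tilde p_t=\tilde p_t(S_t)$. Put $W_t=(\tilde p_t/p_t)^{A_t}\{(1-\tilde p_t)/(1-p_t)\}^{1-A_t}$. The complete-data estimating function used by Yu and Qian is $U_t=I_tW_tW_{t,\Delta}\,\epsilon_t(A_t-\tilde p_t)f_t$, where

$$\epsilon_t=\begin{cases}Y_t-(A_t+p_t-1)f_t^\top\beta-(1-p_t)\mu_{1t}-p_t\mu_{0t},&g\text{ identity},\\ e^{-A_tf_t^\top\beta}Y_t-(1-p_t)e^{-f_t^\top\beta}\mu_{1t}-p_t\mu_{0t},&g\text{ log}.\end{cases}$$

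We need two of its properties. First, $\mathbb EU_t=0$ at $\beta^\star$ for every $\alpha$ (Section A). Second,

$$U_t=x_t+d_t,\qquad x_t=k_tY_t,$$

where $k_t$ and $d_t$ depend on the data only through $Z_t$. Write $\bar U=T^{-1}\sum_tU_t$.

### 3.2 Proposed Estimator When Missingness Has Memory

Fix an integer $m\ge0$. If $m=0$, put $V_t=Z_t$. If $m\ge1$, take $T=mJ$ and form blocks $B_j=\{s_j,\dots,jm\}$ with $s_j=(j-1)m+1$ and $B_0=\emptyset$. For $t\in B_j$, put

$$V_t=\big(Z_t,\ \{L_u:u\in B_{j-1}\cup B_j,\ u<t\}\big).$$

Thus $V_t$ contains the last $m$ outcomes, recorded or not. For $m=1$ it is $(Z_t,L_{t-1})$.

**Assumption 2** (Missingness with memory $m$).

(i) If $m=0$, then $Y_t\perp R_t\mid Z_t$ and $e_t^\star(Z_t):=\Pr(R_t=1\mid Z_t)\ge c$.

(ii) If $m\ge1$, there are functions $e_t^\star\in[c,1]$ and $\lambda_t^\star\in[c,C]$ such that

$$\Pr(R_t=1\mid F,R_1,\dots,R_{t-1})=e_t^\star(V_t)\,\lambda_t^\star(Z_t)^{1-R_{t-1}}.$$

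The factor $\lambda_t^\star$ allows nonresponse to persist, as when a sensor has been taken off. Part (ii) places no restriction on the distribution of $F$.

The idea is simplest when $m=1$ and $\lambda^\star=1$. For a constant $\kappa$, consider the weights

$$w_0=1,\qquad w_t=R_t\Big\{\kappa+\Big(\frac1{e_t^\star}-\kappa\Big)w_{t-1}\Big\}.$$

They are computable, because $w_{t-1}=0$ whenever $L_{t-1}$ is missing, and they satisfy $\mathbb E(w_t\mid F)=1$. The choice $\kappa=0$ gives the usual product weight. With a suitable $\kappa$, only the deviations $1/e_t^\star-\kappa$ are multiplied over time, and the recursion can be a contraction.

We now give the augmented version for $m\ge1$. Let $Z^{(j)}=(Z_t)_{t\in B_j}$. The nuisance parameter $\eta$ consists of $\alpha$ and the following working functions:

- missingness models $e_t(V_t)$ and $\lambda_{s_j}(Z_{s_j})$;
- vector-valued outcome regressions $Q_t(V_t)$ and $\bar Q_j(Z^{(j)})$, which may depend on $\beta$;
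- centering functions $\kappa_j(Z^{(j)})$, chosen by the analyst.

Put

$$O_j=\prod_{t\in B_j}R_t,\qquad \tilde O_j=\frac{O_j}{\lambda_{s_j}^{1-R_{s_j-1}}},\qquad P_j=\prod_{t\in B_j}e_t^\star,\qquad v_j=\prod_{t\in B_j}\frac1{e_t}-\kappa_j.$$

Set $x_0=0$ and $D_T=x_T$. For $t=T,\dots,1$, with $t\in B_j$, define the pseudo-outcomes

$$D_{t-1}=x_{t-1}+Q_t+\frac{R_t}{e_t}(D_t-Q_t)-\mathbb 1(t=s_j)\big\{\bar Q_j+O_j\kappa_j(D_{jm}-\bar Q_j)\big\}.\tag{3.1}$$

The proposed estimating function is

$$\Psi(\beta,\eta)=\frac1T\Big[D_0+\sum_{j=1}^J\big\{\bar Q_j+\tilde O_j\kappa_j(D_{jm}-\bar Q_j)\big\}+\sum_{t=1}^Td_t\Big].\tag{3.2}$$

By backward induction, $D_{t-1}$ is computable whenever $V_t$ is recorded. Indeed, $D_t$ is needed only if $R_t=1$, and $D_{jm}$ only if $O_j=1$. Hence $\Psi$ is a function of the observed data.

For $m=0$, we use these formulas with blocks of length one, $\lambda=1$, $\kappa_t=1/e_t$ and $\bar Q_t=Q_t$. Then $D_t=x_t$ and

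$$\Psi=\frac1T\sum_t\Big\{Q_t+\frac{R_t}{e_t}(x_t-Q_t)+d_t\Big\}.$$

With $Q_t=k_t\mu_t(H_t,A_t)$, this is the estimating function of Yu and Qian.

It remains to say what the regressions estimate. For $m=0$, put $Q_t^\star=\mathbb E(x_t\mid Z_t)$. For $m\ge1$, put $G_t=\mathbb E(D_t\mid F,R_t=1)$ and

$$Q_t^\star=\mathbb E(G_t\mid V_t),\qquad \bar Q_j^\star=\mathbb E(D_{jm}\mid Z^{(j)},R_{s_j-1}=0,O_j=1).$$

Where the last conditioning event is impossible, set $\bar Q_j^\star=\bar Q_j$. These targets are defined with the working functions actually used at later decision points, whether or not those are correct.

> **Algorithm 1.**
>
> **Stage 1.** Fit $\alpha$, $e$ and $\lambda$, and choose $\kappa$. Fit $Q$ and $\bar Q$ backward in time. Call the result $\hat\eta$. For cross-fitting, split the individuals into a fixed number of folds of comparable size, and evaluate each individual with the fit from the other folds.
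>
> **Stage 2.** Let $\hat\beta$ minimize $|\mathbb P_n\Psi(\beta,\hat\eta)|$ over the parameter space $\Theta$.

**Remark 3.1.** The function $e_t^\star$ is the ordinary regression of $R_t$ on $V_t$ among individuals whose $V_t$ is recorded. Section A gives observed-data regression equations for $\lambda^\star$ and $Q^\star$.

**Remark 3.2.** When $W_{t,\Delta}\ne1$, it cannot be dropped from the conditioning set in Assumption 2(i). Take $\Delta=2$, $p=1/2$ and $\pi=0$. Let $Y_t=A_t\zeta$ for an independent fair sign $\zeta$, and let the response probability be $1/2+\zeta(2A_{t+1}-1)/4$. Then $Y_t\perp R_t\mid H_t,A_t$ and the CEE is zero. Yet the MAR estimating equation at $t$, with the correct $e_t=1/2$ and $\mu_t=0$, has population root $-1/2$.

## 4 Asymptotic Theory

Fix $q>2$ and $\rho<1$. Let $\mathcal T$ be the set of $\eta$ with the following properties.

- $e_t\in[c,1]$, $\lambda_{s_j}\in[c,C]$ and $\tilde p_t\in[0,1]$.
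- $\mu$, $\kappa$, $Q$, $\bar Q$ and the first two $\beta$-derivatives of $Q$ and $\bar Q$ are bounded by $C$.
- The *stability condition* holds:

$$P_j^{1/q}\,|v_j|\le\rho\quad\text{almost surely, for all }j.\tag{4.1}$$

Condition (4.1) is automatic for $m=0$, and may be omitted when $T$ is bounded. For $m=0$, all conditions and terms below involving the pair $(\lambda,\bar Q)$ are omitted.

Let $\eta'\in\mathcal T$ be nonrandom. It plays the role of the limit of $\hat\eta$. Put $M(\beta)=\mathbb E\Psi(\beta,\eta')$ and $\Gamma=\partial_\beta M(\beta^\star)$.

**Assumption 3** (Unique zero). For every $\varepsilon>0$, $\liminf_n\inf_{\beta\in\Theta,\,|\beta-\beta^\star|\ge\varepsilon}|M(\beta)|>0$.

**Assumption 4** (One correct model in each pair). At $(\beta^\star,\eta')$, for each $t$ either $e_t'=e_t^\star$ or $Q_t'=Q_t^\star$. For each $j\ge2$, either $\lambda'_{s_j}=\lambda^\star_{s_j}$ or $\bar Q_j'=\bar Q_j^\star$.

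**Assumption 5** (Regularity). The set $\Theta$ is fixed, compact and convex, and contains a ball of radius $c$ about $\beta^\star$. Moreover, $|Y_t|$, $|f_t|$ and $|\Gamma^{-1}|$ are at most $C$.

Let $\sigma_n\in(0,1]$ be any sequence with $\|\Psi(\beta^\star,\eta')\|_q\le C\sigma_n$. The choice $\sigma_n=1$ is always valid, by Lemma 2. Smaller values cover trials in which information accumulates over time.

For a mean-zero $\psi$ and an estimate $\hat\psi$ of it, define

$$\Sigma=\Gamma^{-1}\mathbb E(\psi\psi^\top)\Gamma^{-\top},\qquad\hat\Sigma=\hat\Gamma^{-1}\mathbb P_n(\hat\psi\hat\psi^\top)\hat\Gamma^{-\top},\qquad\hat\Gamma=\mathbb P_n\partial_\beta\Psi(\hat\beta,\hat\eta).$$

The first two theorems have the common conclusion

$$\begin{gathered}\hat\beta-\beta^\star=-\Gamma^{-1}\mathbb P_n\psi+o_p(\sigma_nn^{-1/2}),\qquad\hat\Sigma-\Sigma=o_p(\sigma_n^2),\\ \sqrt n\,\hat\Sigma^{-1/2}(\hat\beta-\beta^\star)\xrightarrow{d}N(0,I)\quad\text{whenever }\Sigma\succeq c\sigma_n^2I.\end{gathered}\tag{4.2}$$

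**Theorem 1** (Parametric nuisance models). *Let Assumptions 1–5 hold, with $T=T_n$ arbitrary. Let $\eta_\gamma\in\mathcal T$ be indexed by a ball of fixed dimension and radius about $\gamma'$, with $\eta_{\gamma'}=\eta'$. Suppose all working functions have first and second derivatives in $(\beta,\gamma)$ bounded by $C$. Let $\hat\eta=\eta_{\hat\gamma}$, where*

$$\hat\gamma-\gamma'=\mathbb P_n\psi_\gamma+o_p(\sigma_nn^{-1/2}),\qquad\mathbb E\psi_\gamma=0,\qquad\|\psi_\gamma\|_q\le C\sigma_n,$$

*and let $\hat\psi_\gamma$ satisfy $\mathbb P_n|\hat\psi_\gamma-\psi_\gamma|^2=o_p(\sigma_n^2)$. Then (4.2) holds with*

$$\psi=\Psi(\beta^\star,\eta')+\mathbb E\{\partial_\gamma\Psi(\beta^\star,\eta_{\gamma'})\}\psi_\gamma$$

*and with $\hat\psi$ its plug-in version.*

For the nonparametric theorem, let $\eta_t$ list the values of $k_t,d_t,e_t,Q_t$ and, when $t=s_j$, also those of $\lambda_{s_j},\kappa_j,\bar Q_j$. Define

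$$\operatorname{dist}(\eta,\eta')^2=\sup_{\beta\in\Theta}\frac1T\sum_t\|\eta_t-\eta_t'\|^2$$

and, at $\beta^\star$,

$$\operatorname{Rem}(\eta)=\frac1T\sum_t\|e_t-e_t^\star\|\,\|Q_t-Q_t^\star\|+\frac1T\sum_{j\ge2}\|\lambda_{s_j}-\lambda^\star_{s_j}\|\,\|\bar Q_j-\bar Q_j^\star\|.$$

**Theorem 2** (Nonparametric nuisance models). *Let Assumptions 1–5 hold, with $T=T_n$ arbitrary, and use cross-fitting. Suppose that in each fold $\Pr(\hat\eta\in\mathcal T)\to1$ and*

$$\operatorname{dist}(\hat\eta,\eta')=o_p(\sigma_n),\qquad\operatorname{Rem}(\hat\eta)=o_p(\sigma_nn^{-1/2}).$$

*Then (4.2) holds with $\psi=\Psi(\beta^\star,\eta')$ and $\hat\psi=\Psi(\hat\beta,\hat\eta)$.*

**Remark 4.1.** Take $m=0$, $W_{t,\Delta}=1$, $\sigma_n=1$, and a fixed $T$ and distribution. Theorem 2 is then Theorem 2 of Yu and Qian (2024), with cross-fitting in place of the Donsker condition. For $m\ge1$ the remainder is still a time average of products of two errors. It contains no squared errors and no factor growing with $T$.

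The next result shows when stability holds and how much precision is lost to missingness.

**Proposition 1.** *Let $m\ge1$ and let Assumption 2 hold.*

*(i) Suppose $e_t^\star\ge a$ with $a^m>1/4$, and take $\kappa_j=a^{-m/2}$. There are $q>2$, $\rho<1$ and $\varepsilon_0>0$, depending only on $(a,m)$, such that (4.1) holds whenever $\max_t\|e_t-e_t^\star\|_\infty\le\varepsilon_0$.*

*(ii) If $1\le\prod_{t\in B_j}e_t^{-1}\le3-\varepsilon$, then (4.1) holds with $\kappa_j=2-\varepsilon/2$ and $\rho=1-\varepsilon/2$, whatever $e^\star$ is.*

*(iii) Under Assumptions 1 and 5, if $\eta\in\mathcal T$ has $(e,\lambda)=(e^\star,\lambda^\star)$, then $\mathbb E(\Psi\mid F)=\bar U$ and $\|\Psi-\bar U\|_q\le CT^{-1/2}$.*

**Remark 4.2.** Suppose the limiting missingness model is correct. By part (iii), any $\sigma_n\ge T^{-1/2}$ that is valid for the complete data remains valid, so the theorems cover the rate $(nT)^{-1/2}$. If instead the complete-data variance stays of order one as $T\to\infty$, the estimator in Theorem 2 has asymptotically that same variance. With a correct parametric missingness model and $a^m>1/4$, Theorem 1 applies even with $Q=\bar Q=0$. Stability then follows from part (i) by taking the ball about $\gamma'$ small enough.

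The constant $1/4$ cannot be improved by any method. Fix $m\ge1$ and $a\in(0,1)$, and let $T$ be a multiple of $2m$. Let $\mathcal P$ be the class of distributions satisfying Assumptions 1 and 2 with

$$\Delta=1,\quad I_t=1,\quad p_t=\tfrac12,\quad L_t=Y_t\in[-1,1],\quad\lambda_t^\star=1,\quad e_t^\star\ge a,$$

whose marginal CEE on the identity scale equals $\beta_1$ in the first half of the trial and $\beta_2$ in the second. Define

$$\mathcal R_{n,T}=\inf_{\tilde\beta_2}\sup_{\mathcal P}\mathbb E|\tilde\beta_2-\beta_2|,$$

where the estimator is allowed to know the functions $e_t^\star$.

**Theorem 3** (Sharp threshold and minimax exponent). *Put $b=a^m$ and $N=nT$. All constants below depend only on $(a,m)$.*

*(i) If $b>1/4$, then $cn^{-1/2}\le\mathcal R_{n,T}\le Cn^{-1/2}$ for all $n$ and $T$.*

*(ii) If $b<1/4$, there is $C_0$ such that, whenever $T\ge C_0\log N$,*

$$c\Big(n^{-1/2}+\frac{N^{-\theta}}{\log N}\Big)\le\mathcal R_{n,T}\le C\Big(n^{-1/2}+N^{-\theta}\sqrt{\log N}\Big),$$

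*where*

$$\theta=\frac{\log\{(1+b)/(1-b)\}}{2\log\{(1+b)/(b+\sqrt b)\}}\in\Big(0,\frac12\Big).$$

In particular, when $a^m<1/4$, trials whose length is a large multiple of $\log n$ already rule out root-$n$ estimation, even with a known missingness mechanism.

## 5 Numerical Illustration

The figures in this section are direct calculations. We report no simulations.

*Bias of the MAR analysis.* Let $Y_1$ be Bernoulli$(1/2)$ and $Y_2=A_2Y_1$, with $e_1^\star=1/2$, $e_2^\star=(1+Y_1)/2$ and $\lambda^\star=1$. The CEE at $t=2$ is $1/2$. An MAR analysis that adjusts for everything observed earlier, including $(R_1,R_1Y_1)$, converges to $\frac12\cdot\frac12+\frac12\cdot\frac23=\frac7{12}$. Assumption 2 holds with $m=1$, so our estimating function is unbiased here.

*Size of the weights.* The HeartSteps trial analyzed by Yu and Qian has $T=210$ and about 9% missing outcomes. Suppose $m=1$, $\lambda^\star=1$ and $e_t^\star\in[0.8,1]$. Along a trajectory with $e_t^\star=0.9$ throughout, the final product weight has conditional second moment $0.9^{-210}\approx4\times10^9$. With $\kappa=0.8^{-1/2}$, our weights satisfy $\|w_t\|\le\kappa+(\kappa-1)\|w_{t-1}\|$, also conditionally on $F$. Their second moment is therefore below $1.61$ at every decision point.

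*Rates below the threshold.* For $m=1$, the exponent $\theta$ is about $0.33$ at $a=0.2$ and $0.10$ at $a=0.1$.

## 6 Discussion

Doubly robust inference for the CEE extends to missingness driven by unrecorded past outcomes, without a Markov or mixing assumption on the outcomes. For dependence on one previous outcome, a lower bound above $1/4$ on the response probability suffices at every trial length, and a lower bound below $1/4$ does not.

The two parts of Assumption 2 are not nested. Part (ii) permits dependence on unobserved values, but excludes any effect of responding on later covariates, treatments or outcomes. Part (i) permits such effects. Neither allows direct dependence on the current outcome.

Several questions remain. We have not sought the efficient influence function for finite $T$. Theorem 3 leaves a logarithmic gap, does not treat $a^m=1/4$, and uses known response probabilities in its upper bound. For $m\ge2$ its lower bound concerns the block model of Assumption 2, and the submodel with exactly $m$ lags may have a smaller threshold.

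## Supplementary Material

### A. Identification and Double Robustness

For any function $h$, on $\{I_t=1\}$,

$$\mathbb E\{W_t(A_t-\tilde p_t)h(H_t,A_t)\mid H_t\}=\tilde p_t(1-\tilde p_t)\{h(H_t,1)-h(H_t,0)\}.$$

Also $\mathbb E(W_{t,\Delta}\mid H_t,A_t)=1$. By (2.2), for the identity link,

$$\mathbb EU_t=\mathbb E\big[I_t\tilde p_t(1-\tilde p_t)f_t\{\bar y_{1t}-\bar y_{0t}-f_t^\top\beta\}\big].$$

For the log link the expression in braces is $e^{-f_t^\top\beta}\bar y_{1t}-\bar y_{0t}$. Both vanish at $\beta^\star$ by (2.1).

For $m\ge1$ we repeatedly use two facts. Given $F$, the sequence $(R_t)$ is a Markov chain. Moreover, $D_t$ is a function of $F$ and $R_{t+1},\dots,R_T$.

**Lemma 1.** *For every $\beta$ and every $\eta$ satisfying the boundedness conditions of Section 4,*

$$\begin{aligned}\mathbb E\Psi=\mathbb E\bar U&+\frac1T\sum_t\mathbb E\Big\{\Big(\frac{e_t^\star}{e_t}-1\Big)(Q_t^\star-Q_t)\Big\}\\&+\frac1T\sum_{j\ge2}\mathbb E\Big\{(1-R_{s_j-1})O_j\kappa_j\Big(\frac1{\lambda_{s_j}}-\frac1{\lambda^\star_{s_j}}\Big)(\bar Q_j^\star-\bar Q_j)\Big\}.\end{aligned}$$

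*Consequently $|\mathbb E\Psi(\beta^\star,\eta)|\le C\operatorname{Rem}(\eta)$, and Assumption 4 implies $M(\beta^\star)=0$.*

*Proof.* For $m=0$, condition each summand on $Z_t$.

For $m\ge1$, put

$$r_t=(e_t^\star/e_t-1)(G_t-Q_t),\qquad\bar G_j=\bar Q_j+P_j\kappa_j(G_{jm}-\bar Q_j).$$

Taking expectations in (3.1) given $F$ and $R_{t-1}=1$ gives

$$G_{t-1}=x_{t-1}+G_t+r_t-\mathbb 1(t=s_j)\bar G_j.$$

Since $G_T=x_T$, summing over $t$ yields

$$G_0+\sum_j\bar G_j=\sum_tx_t+\sum_tr_t.\tag{A.1}$$

Here $G_0=\mathbb E(D_0\mid F)$. Conditioning $r_t$ on $V_t$ produces the first sum in the lemma.

Let $\tilde O_j^\star$ be $\tilde O_j$ computed with $\lambda^\star$. Then $\mathbb E(\tilde O_j^\star\mid F,R_1,\dots,R_{s_j-1})=P_j$. With $\tilde O_j^\star$ in place of $\tilde O_j$, the $j$th summand of (3.2) therefore has mean $\bar G_j$ given $F$. The actual summand exceeds this version by

$$(1-R_{s_j-1})O_j\kappa_j(1/\lambda_{s_j}-1/\lambda_{s_j}^\star)(D_{jm}-\bar Q_j).$$

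Conditioning on $(Z^{(j)},R_{s_j-1},O_j)$ produces the second sum. The bound follows from the Cauchy–Schwarz inequality. ∎

The nuisance functions are themselves identified. If $V_t$ is recorded then $R_{t-1}=1$, which gives the description of $e_t^\star$ in Remark 3.1. For the others, define

$$w_0=1,\qquad w_j=\tilde O_j\kappa_j+O_jv_jw_{j-1},\tag{A.2}$$

evaluated at $(e^\star,\lambda^\star)$. Since $w_{j-1}=0$ unless block $j-1$ is complete, $w_j$ is computable and

$$\mathbb E(w_j\mid F)=P_j\kappa_j+(1-P_j\kappa_j)\,\mathbb E(w_{j-1}\mid F)=1$$

by induction. Write $s=s_j$. Then $\mathbb E(w_{j-1}R_s\mid F)=e_s^\star$, and hence

$$\mathbb E\{(1-R_{s-1})R_s\mid Z_s\}=\lambda_s^\star\,\mathbb E\{(w_{j-1}-R_{s-1})R_s\mid Z_s\}.$$

This determines $\lambda_s^\star$ recursively wherever $R_{s-1}=0$ is possible. Likewise, for $t\in B_j$,

$$Q_t^\star=\mathbb E\Big\{w_{j-1}\prod_{u=s}^t\frac{R_u}{e_u^\star}\,D_t\ \Big|\ V_t\Big\}.$$

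The weight multiplying $D_t$ has mean one given $F$, and vanishes unless $V_t$ and $D_t$ are available. Thus $Q_t^\star$ is a weighted observed-data regression.

If $\mathbb E(G_t\mid V_1,\dots,V_t)$ depends only on $V_t$, the weight can be replaced by the indicator that $V_t$ is recorded and $R_t=1$. This is because the probability of that event given $F$ is a function of $V_1,\dots,V_t$.

### B. Proofs of Proposition 1 and Theorems 1 and 2

**Lemma 2.** *Let $\eta,\eta'\in\mathcal T$.*

*(a) $\big\|\sup_\beta|\partial_\beta^k\Psi(\beta,\eta)|\big\|_q\le C$ for $k=0,1,2$. In the setting of Theorem 1, the same holds for derivatives and suprema in $(\beta,\gamma)$.*

*(b) $\sup_\beta\|\Psi(\beta,\eta)-\Psi(\beta,\eta')\|\le C\operatorname{dist}(\eta,\eta')$.*

*Proof.* For $m=0$, each summand of $\Psi$ is bounded with bounded derivatives and is Lipschitz in $\eta_t$, so both claims are immediate.

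Let $m\ge1$. Applying (3.1) across one block gives

$$D_{(j-1)m}=h_j+O_jv_jD_{jm}.\tag{B.1}$$

Here $h_j$ is a polynomial, of a form depending only on $m$, in $x_{(j-1)m},\dots,x_{jm-1}$, in $\kappa_j$ and $\bar Q_j$, and in $R_t$, $1/e_t$ and $Q_t$ for $t\in B_j$. In particular, it is bounded and has bounded parameter derivatives.

For a function $\phi$ of $F$ and $R_{jm+1},\dots,R_T$, put

$$[\phi]_j=\mathbb E(|\phi|^q\mid F,R_{jm}=1)^{1/q}.$$

The Markov property and (4.1) give

$$[O_jv_j\phi]_{j-1}=P_j^{1/q}|v_j|\,[\phi]_j\le\rho[\phi]_j.\tag{B.2}$$

Similarly, $[O_j\phi]_{j-1}\le[\phi]_j$ and $\mathbb E(O_j|\phi|^q\mid F)\le[\phi]_j^q$.

(a) By (B.1) and (B.2), $[D_{(j-1)m}]_{j-1}\le C+\rho[D_{jm}]_j$. Hence $[D_{jm}]_j\le C$ for all $j$.

Now let $D_{jm}^{(k)}$ be the supremum over the parameters of $|\partial^kD_{jm}|$. By continuity, (4.1) holds almost surely for all $\gamma$ simultaneously. Differentiating (B.1) therefore gives

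$$[D^{(k)}_{(j-1)m}]_{j-1}\le C\Big(1+\sum_{l<k}[D^{(l)}_{jm}]_j\Big)+\rho[D^{(k)}_{jm}]_j.$$

Induction on $k=0,1,2$ bounds all these quantities. In (3.2), each $D_{jm}$ with $j\ge1$ is multiplied by $O_j$, so Minkowski's inequality proves (a).

(b) Put $\delta_j=\sum_{t=(j-1)m}^{jm}|\eta_t-\eta_t'|$, with $\eta_0=\eta_0'=0$. This is a function of $F$. Subtract the two versions of (B.1) and use (B.2) and (a):

$$[D_{(j-1)m}-D'_{(j-1)m}]_{j-1}\le C\delta_j+\rho[D_{jm}-D'_{jm}]_j.$$

Also $|D_T-D_T'|\le C\delta_J$. Summing over $j$ shows that $\sum_{j=0}^J[D_{jm}-D'_{jm}]_j\le C\sum_j\delta_j$. Therefore

$$\mathbb E\{|\Psi(\beta,\eta)-\Psi(\beta,\eta')|^2\mid F\}^{1/2}\le\frac CT\sum_t|\eta_t-\eta_t'|.$$

Square, apply Jensen's inequality, and take expectations.

If $T$ is bounded, these recursions have boundedly many steps. It then suffices that $|v_j|\le C$, and (4.1) is not needed. ∎

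**Proof of Proposition 1.** (i) Put $b=a^m$ and $\kappa=b^{-1/2}$. The function $P\mapsto P^{1/2}(1/P-\kappa)$ decreases on $[b,1]$ from $b^{-1/2}-1$ to $1-b^{-1/2}$. Thus

$$\sup_{P\in[b,1]}P^{1/2}|1/P-\kappa|=b^{-1/2}-1,\tag{B.3}$$

which is less than one exactly when $b>1/4$. Uniform continuity extends the strict inequality to $q$ near $2$ and $e$ near $e^\star$.

(ii) Here $|v_j|\le1-\varepsilon/2$ and $P_j\le1$.

(iii) By (A.2) and (4.1), $\|w_j\|_q\le C+\rho\|w_{j-1}\|_q$, so $\|w_j\|_q\le C$. Equations (A.2) and (B.1) give

$$w_jD_{jm}=\tilde O_j\kappa_jD_{jm}+w_{j-1}(D_{(j-1)m}-h_j).$$

Summing over $j$ and substituting in (3.2),

$$T\Psi-\sum_td_t=w_Jx_T+\sum_j\{(1-\tilde O_j\kappa_j)\bar Q_j+w_{j-1}h_j\}.$$

Write $w_Jx_T=G_0+\sum_j(w_jG_{jm}-w_{j-1}G_{(j-1)m})$. Use (A.1), in which now $r_t=0$. This gives $T(\Psi-\bar U)=\sum_j\xi_j$, where

$$\xi_j=(\tilde O_j-P_j)\kappa_j(G_{jm}-\bar Q_j)+w_{j-1}\{h_j+O_jv_jG_{jm}-G_{(j-1)m}\}.$$

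The variable $\xi_j$ is a function of $F$ and $R_1,\dots,R_{jm}$. Its first term has mean zero given $F,R_1,\dots,R_{(j-1)m}$. So does the second, by (B.1), because $w_{j-1}\ne0$ implies $R_{(j-1)m}=1$.

The $\xi_j$ are thus martingale differences, and $\mathbb E(\Psi\mid F)=\bar U$. The proof of Lemma 2 gives $|G_{jm}|\le C$, so $\|\xi_j\|_q\le C$. The martingale inequality $\|\sum_j\xi_j\|_q\le C(\sum_j\|\xi_j\|_q^2)^{1/2}$, valid for $q\ge2$ (Burkholder, 1973), completes the proof. ∎

**Lemma 3.** *Let Assumptions 3 and 5 hold, and put $\Psi_n(\beta)=\mathbb P_n\Psi(\beta,\hat\eta)$. Then (4.2) follows from these conditions:*

1. *$\sup_\beta|\partial_\beta^k\Psi_n|=O_p(1)$ for $k=1,2$.*
2. *$\Psi_n(\beta_n)-M(\beta_n)=o_p(1)$ for each nonrandom sequence $\beta_n\in\Theta$.*
3. *$\Psi_n(\beta^\star)=\mathbb P_n\psi+o_p(\sigma_nn^{-1/2})$, with $\mathbb E\psi=0$ and $\|\psi\|_q\le C\sigma_n$.*
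4. *$\mathbb P_n|\hat\psi-\psi|^2\le O_p(1)|\hat\beta-\beta^\star|^2+o_p(\sigma_n^2)$.*

*Proof.* By Lemma 2, $M$ has bounded first and second derivatives. Conditions 1 and 2, applied on a finite net, give $\sup_\Theta|\Psi_n-M|=o_p(1)$. Hence

$$|M(\hat\beta)|\le|\Psi_n(\beta^\star)|+o_p(1)=o_p(1),$$

and Assumption 3 gives $\hat\beta-\beta^\star=o_p(1)$.

Difference quotients with a small fixed step $h$ show that $|\partial_\beta\Psi_n(\beta^\star)-\Gamma|\le hO_p(1)+o_p(1)/h$. As $h$ is arbitrary, this difference is $o_p(1)$. By condition 1, so is $\hat\Gamma-\Gamma$.

With probability tending to one, $\hat\beta$ is therefore an interior minimizer of $|\Psi_n|^2$ with nonsingular Jacobian, and hence a root of $\Psi_n$. Taylor expansion gives

$$0=\Psi_n(\beta^\star)+\{\Gamma+o_p(1)\}(\hat\beta-\beta^\star).$$

With condition 3, this proves the linear expansion.

The variables $\psi/\sigma_n$ have uniformly bounded $q$th moments, with $q>2$. The weak law for triangular arrays and condition 4 give $\hat\Sigma-\Sigma=o_p(\sigma_n^2)$. Lyapunov's theorem and Slutsky's lemma give the normal limit. ∎

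**Proof of Theorem 1.** We check the conditions of Lemma 3. With probability tending to one, $\hat\gamma$ lies in the ball about $\gamma'$. Lemma 2(a) then gives condition 1. It also shows that replacing $\hat\gamma$ by $\gamma'$ changes $\Psi_n$ by $O_p(|\hat\gamma-\gamma'|)$, uniformly in $\beta$. Condition 2 follows by Chebyshev's inequality.

Next, Taylor expansion in $\gamma$ gives

$$\Psi_n(\beta^\star)=\mathbb P_n\Psi(\beta^\star,\eta')+\{\mathbb E\partial_\gamma\Psi+O_p(n^{-1/2})\}(\hat\gamma-\gamma')+O_p(\sigma_n^2/n).$$

Lemma 1 gives $\mathbb E\psi=0$, so condition 3 holds. Finally, Lemma 2(a) yields

$$\mathbb P_n|\Psi(\hat\beta,\hat\eta)-\Psi(\beta^\star,\eta')|^2\le O_p(1)(|\hat\beta-\beta^\star|^2+|\hat\gamma-\gamma'|^2).$$

It also bounds the error of the plug-in estimate of $\mathbb E\partial_\gamma\Psi$ by $O_p(1)|\hat\beta-\beta^\star|+O_p(n^{-1/2})$. Together with the assumption on $\hat\psi_\gamma$, these bounds give condition 4. ∎

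**Proof of Theorem 2.** Fix a fold, let $\mathbb P_n^\circ$ be its empirical average, and condition on the other folds. On the event $\hat\eta\in\mathcal T$, Lemma 2(a) and Markov's inequality give condition 1. Lemma 2(b) and Chebyshev's inequality give condition 2.

At $\beta^\star$, with $\mathbb E$ integrating over a new individual only and $\mathbb E\Psi(\eta')=0$,

$$\mathbb P_n^\circ\Psi(\hat\eta)-\mathbb P_n^\circ\Psi(\eta')=(\mathbb P_n^\circ-\mathbb E)\{\Psi(\hat\eta)-\Psi(\eta')\}+\mathbb E\Psi(\hat\eta).$$

The first term on the right has conditional second moment at most $C\operatorname{dist}(\hat\eta,\eta')^2/n$, by Lemma 2(b). The second is at most $C\operatorname{Rem}(\hat\eta)$, by Lemma 1. Both are $o_p(\sigma_nn^{-1/2})$, which gives condition 3. Finally, Lemma 2 gives

$$\mathbb P_n^\circ|\hat\psi-\psi|^2\le O_p(1)\{|\hat\beta-\beta^\star|^2+\operatorname{dist}(\hat\eta,\eta')^2\},$$

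which is condition 4. Average over the finitely many folds and apply Lemma 3. ∎

### C. Proof of Theorem 3

Put $\kappa=b^{-1/2}$, $\rho_0=b^{-1/2}-1$ and $\nu=(1+b)/(1-b)$. When $b<1/4$ we have $\rho_0>1$ and $\theta=\log\nu/\{2\log(\nu\rho_0)\}$. In that case set

$$K=\Big\lceil\frac{\log N}{2\log(\nu\rho_0)}\Big\rceil,\qquad\text{so that}\qquad\nu^{-K}\asymp N^{-\theta}\asymp\rho_0^KN^{-1/2}.\tag{C.1}$$

Choose $C_0$ so that $T\ge C_0\log N$ implies $T\ge2mK$.

#### C.1 Upper bounds

Given $F$, the $O_j$ are independent Bernoulli variables with means $P_j\in[b,1]$. Consider

$$\tilde\beta_2=\mathbb P_n\,\frac4T\sum_{j>J/2}\tilde w_j\sum_{t\in B_j}(2A_t-1)Y_t.$$

With complete data and $\tilde w_j=1$, this is unbiased with variance $O(1/n)$.

If $b>1/4$, take $\tilde w_j=w_j$ from (A.2). These weights have mean one given $F$, and $\|w_j\|\le\kappa/(1-\rho_0)$ by (B.3). Hence $\tilde\beta_2$ is unbiased with variance $O(1/n)$.

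If $b<1/4$, put $\kappa'=2/(1+b)$ and

$$\tilde w_j=\sum_{k=0}^{K-1}\Big\{\prod_{l=j-k+1}^jO_l\Big(\frac1{P_l}-\kappa\Big)\Big\}O_{j-k}\Big\{\kappa+(\kappa'-\kappa)\prod_{l=j-K+1}^{j-k-1}(1-\kappa'O_l)\Big\}.$$

This weight vanishes unless $O_j=1$. It is computable, because $P_l$ appears only when blocks $l-1$ and $l$ are complete.

To find its mean, define for $0\le k\le K$

$$u_k=\prod_{l=j-k+1}^j(1-\kappa P_l),\qquad y_k=\prod_{l=j-K+1}^{j-k}(1-\kappa'P_l).$$

Given $F$, the $k$th term of $\tilde w_j$ has mean

$$u_kP_{j-k}\{\kappa+(\kappa'-\kappa)y_{k+1}\}=u_k(1-y_k)-u_{k+1}(1-y_{k+1}).$$

Since $u_0=y_K=1$, the sum telescopes to $1-y_0$. On $[b,1]$ we have $|1-\kappa'P|\le1/\nu$, so

$$|\mathbb E(\tilde w_j\mid F)-1|\le\nu^{-K}.$$

Because $1<\kappa'<2$, we have $|1-\kappa'O_l|\le1$. By (B.3), the $k$th term has conditional $L_2$ norm at most $C\rho_0^k$. Hence $\mathbb E(\tilde w_j^2\mid F)\le C\rho_0^{2K}$.

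Weights at least $K$ blocks apart are conditionally independent. The variance of $\tilde\beta_2$ given all the full data is therefore at most $CK\rho_0^{2K}/N$. Comparing with the complete-data estimator gives

$$\mathbb E|\tilde\beta_2-\beta_2|\le C\big(n^{-1/2}+\nu^{-K}+\rho_0^K\sqrt{K/N}\big).$$

Now apply (C.1).

#### C.2 Lower bounds

We use the following two-point bound. Suppose two members of $\mathcal P$ share the same $e^\star$, their values of $\beta_2$ differ by $d$, and the Kullback–Leibler divergence between their sample distributions is at most $1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. The two risks of any estimator then sum to at least $d/2$, so $\mathcal R_{n,T}\ge d/4$.

First take $e^\star=1$ and $Y_t=A_t\zeta$, where $\zeta$ is an individual-level sign with mean $0$ or $1/(2\sqrt n)$. This gives $\mathcal R_{n,T}\ge cn^{-1/2}$ for every $b$. It remains to prove the bound $cN^{-\theta}/\log N$ when $b<1/4$.

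*Step 1: a signed measure.* Put $b_l=b$ for $l<K$ and $b_K=a$. On $\{0,1\}$ define

$$\mathsf p_l(0)=b_l,\quad\mathsf p_l(1)=1,\qquad\Lambda_l(0)=\frac1{1-b_l},\quad\Lambda_l(1)=-\frac{b_l}{1-b_l}.$$

Then

$$\sum_{z}\Lambda_l(z)=1,\qquad\sum_z\Lambda_l(z)\mathsf p_l(z)=0.\tag{C.2}$$

For $\tau\in\{0,1\}^K$, let $\Lambda(\tau)=\prod_l\Lambda_l(\tau_l)$ and $\mathsf p(\tau)=\prod_l\mathsf p_l(\tau_l)$. Multiplying the one-coordinate sums gives

$$N_1:=\sum_\tau|\Lambda|\asymp\nu^K,\qquad N_2:=\sum_\tau|\Lambda|\sqrt{\mathsf p}\asymp\rho_0^{-K}.$$

The probability mass function $\varpi=|\Lambda|/(2N_1)+|\Lambda|\sqrt{\mathsf p}/(2N_2)$ satisfies

$$\max_\tau\frac{|\Lambda|}\varpi\le2N_1,\qquad\sum_\tau\frac{\Lambda^2\mathsf p}\varpi\le2N_2^2.\tag{C.3}$$

*Step 2: two distributions.* Let $\ell=m(K+1)$. The only covariate is $X_1$, uniform on $\{0,\dots,\ell-1\}$. Call $t$ *marked* if $t>T/2$ and $t\equiv X_1\pmod\ell$.

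The *chain* of a marked time consists of the $K$ blocks preceding its own block, numbered $1,\dots,K$ in time order. These blocks exist because $T\ge2mK$. A chain together with the block of its marked time forms a *segment*. Distinct segments are disjoint, and we generate them independently given $X_1$.

Set $Y_u=(2\zeta_u+z_u)/3$ with $\zeta_u\in\{-1,1\}$ and $z_u\in\{0,1\}$. The outcome lies in $[-1,1]$ and determines both $\zeta_u$ and $z_u$. Outside chains, $z_u=0$.

For each chain, draw $\tau\sim\varpi$. Independently for each $l$, draw the $m$ bits $z_u$ of chain block $l$ uniformly among the strings of parity $\tau_l$. Any proper subset of these bits is uniformly distributed, whatever $\tau_l$ is.

The signs $\zeta_u$ are independent and fair, except at marked times. At a marked time $t$, the potential sign under treatment $a'\in\{0,1\}$ has mean $\delta a'\Lambda(\tau)/\varpi(\tau)$ given $\tau$. By (C.3), this is possible when $0\le2\delta N_1\le1$.

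Responses are independent given $F$. Their probabilities equal one, with two exceptions:

- for $l<K$, every decision point in chain block $l+1$ has response probability $a$ if $\tau_l=0$;
- the marked time has response probability $a$ if $\tau_K=0$.

These probabilities depend only on $X_1$ and the outcomes in the preceding block, and they do not involve $\delta$. Each $t>T/2$ is marked with probability $1/\ell$, and $\sum_\tau\Lambda=1$. The distribution therefore belongs to $\mathcal P$, with

$$\beta_1=0,\qquad\beta_2=\frac{2\delta}{3\ell}.$$

We compare a positive $\delta$ with $\delta=0$, and write $\mathbb E_0$ for expectation under the latter.

*Step 3: a single gap in the chain hides the effect.* Consider one segment with marked time $t$. Let $\mathcal D$ consist of $R_t$ together with the response indicators and recorded bits in the chain. The likelihood ratio of the observed data in the segment is

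$$1+\delta A_tR_t\zeta_t\,\mathbb E_0\{\Lambda(\tau)/\varpi(\tau)\mid\mathcal D\}.$$

The conditional expectation is proportional to $\sum_\tau\Lambda(\tau)\Pr(\mathcal D\mid\tau)$.

Suppose $R_t=1$ and the chain is incomplete, and let $l$ be its last incomplete block. The distribution of the recorded bits in that block does not involve $\tau_l$. The only other factor of $\Pr(\mathcal D\mid\tau)$ involving $\tau_l$ is the probability of the response pattern in block $l+1$, or at $t$ if $l=K$. That pattern is complete, so the factor equals $\mathsf p_l(\tau_l)$. Summing over $\tau_l$ and using (C.2) shows that the conditional expectation is zero.

Given $\tau$, the event that the chain is complete and $R_t=1$ has probability $\mathsf p(\tau)$, and on this event $\tau$ is observed. By (C.3), the chi-squared divergence for one segment is therefore

$$\frac{\delta^2}2\sum_\tau\frac{\Lambda^2\mathsf p}\varpi\le\delta^2N_2^2.$$

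*Step 4: conclusion.* The sample contains at most $N$ segments. They are independent given the offsets $X_1$, and the remaining data have the same distribution under both hypotheses. Since the Kullback–Leibler divergence is additive and bounded by the chi-squared divergence, its total is at most $N\delta^2N_2^2$.

Take $\delta=c_1\nu^{-K}$. By (C.1), a small enough constant $c_1$ ensures both $2\delta N_1\le1$ and $N\delta^2N_2^2\le1/2$. The two-point bound gives

$$\mathcal R_{n,T}\ge\frac\delta{6\ell}\ge\frac{cN^{-\theta}}{\log N}.$$

Together with the bound $cn^{-1/2}$, this proves the theorem. ∎
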